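# How many rounds AdaBoost needs to undo regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how long AdaBoost can run on a stable regularized learner before it may overfit. Here a regularized learner minimizes weighted absolute error plus an arbitrary nonnegative penalty that vanishes at the neutral hypothesis. If the learner has $L_1$-stability $\lambda\ge1$, then $T$ rounds on $m$ examples have generalization error $\tilde O(\lambda\sqrt{T/m})$, with no assumption on VC dimension or weakness. Our main result is an example showing that the resulting limit of about $m/\lambda^2$ rounds cannot be raised, for $\lambda$ between a fixed power of $\log m$ and $\sqrt m$. We also show that doubling the penalty of any such learner raises the limit to about $m^2/\lambda^2$ rounds, and that this limit is tight as well.

## 1 Introduction

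We study AdaBoost when the base learner is both stable and regularized. We show that such a learner resists overfitting for a number of rounds nearly linear in the sample size, and that in the worst case it resists no longer. If its penalty is doubled, the number of rounds becomes nearly quadratic.

Kutin and Niyogi [11] asked whether boosting undoes the regularization of its base learner. Building on Bousquet and Elisseeff [2], they proved that AdaBoost generalizes whenever the base learner is $L_1$-stable and weak. Their constants grow as $2^{T^2}$, so the guarantee covers $O(\sqrt{\log m})$ rounds. They left open how far this can be improved, and whether stability can beat VC theory, whose complexity term is linear in $T$. Gao and Zhou [6] later extended the stability approach to discrete-valued learners through a different notion of stability.

Most other analyses bound the capacity of the base class. Margin theory [15] now gives the exact rate under finite VC dimension and a guaranteed edge (Høgsgaard [7]). For strongly convex penalties one can combine the Rademacher bounds of Koltchinskii and Panchenko [10] and of Kakade, Sridharan and Tewari [9]. However, the outputs of a stable regularized learner can shatter arbitrarily large sets at a fixed scale (Example 2.4), so these results do not cover our setting.

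Our main result is Theorem 5.7. For $\lambda$ and $T$ above fixed powers of $\log m$, and $T\le m^2$, we construct a stable, weak, regularized learner on which AdaBoost has training error zero and true error $\tilde\Omega(\min\{1,\lambda^2T/m\})$. The paper has three parts:

1. Lemmas 3.3 and 3.4: Every output of a stable regularized learner can be approximated uniformly from a short description.
2. Theorem 4.3: AdaBoost therefore obeys VC-type bounds with complexity term $\lambda^2T$. After the penalty is doubled, the term is $\lambda\sqrt T$.
3. Proposition 4.4 and Theorem 5.7: Neither term can be reduced by more than logarithmic factors.

Thus stability and regularization together match the linear dependence on $T$ given by VC theory, and do not beat it. A factor of two in the penalty is enough to beat it.

The upper bounds use Maurey's sampling argument [12], greedy correction as in Zhang [18] and Clarkson [3], and symmetrization for sample-dependent classes (see Foster et al. [4]). What is new is that stability of the minimizer can replace every structural assumption on the penalty.

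The example stores information about the training set in AdaBoost's weights. Storing a sample in the iterates of an algorithm is a known device in stochastic convex optimization [16]. Our colorings play the role of the error-correcting syndromes used by Rogers et al. [14]. Vansover-Hager et al. [17] showed that mirror descent can amplify a perturbation exponentially. We need to amplify the differences among exponentially many training sets at once, using a single smooth convex potential and the step sizes that AdaBoost dictates.

## 2 Preliminaries

Section 2.1 defines the learners we consider. Section 2.2 recalls AdaBoost, and Section 2.3 lists the inequalities we use. Throughout, $C$ is an absolute constant that may change from line to line, and $\operatorname{clip}_I$ is the nearest-point map onto an interval $I$. We assume that the outputs of our algorithms are measurable.

### 2.1 Stable regularized learners

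Examples $(x,y)\in\mathcal X\times\{\pm1\}$ are drawn from a distribution $D$. A *hypothesis* is a function $f:\mathcal X\to[-1,1]$, and its *cost* on $(x,y)$ is $(1-yf(x))/2$. This is the absolute error of [11], with $[0,1]$ rescaled to $[-1,1]$. We write $\operatorname{Err}_p(f)$ for the mean cost under $p$, and identify a training set $S$ with its empirical distribution. The *generalization error* of $f$ is $|\operatorname{Err}_D(f)-\operatorname{Err}_S(f)|$.

A *learner* maps each finitely supported distribution $p$ to a hypothesis $f_p$.

**Definition 2.1 (Kutin and Niyogi [11])** A learner has *$L_1$-stability $\lambda$* if $\|f_p-f_q\|_\infty\le2\lambda\|p-q\|_1$ for all $p,q$. We always take $\lambda\ge1$.

**Definition 2.2** A *penalty* is a function $R$ from hypotheses to $[0,\infty]$ with $R(0)=0$. A learner is *$R$-regularized* if $f_p$ minimizes $2\operatorname{Err}_p(f)+R(f)$ for every $p$.

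Let $\mu_p(x)=p(x,1)-p(x,-1)$ and $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$. Then $f_p$ maximizes $\langle\mu_p,f\rangle-R(f)$. We call $\langle\mu_p,f_p\rangle$ the *edge*. Comparison with $f=0$ shows that the edge is at least $R(f_p)\ge0$.

**Note 2.3** The penalty need not be convex, and infinite values can be used to impose a hypothesis class. On $[-1,1]$, twice the cost is the hinge loss. Other surrogate losses are outside Definition 2.2.

**Example 2.4** Let $\mathcal X$ consist of $\mathbb N$ and one point $x_J$ for each finite $J\subset\mathbb N$. Put $g_J=\mathbf 1_{\{x_J\}}+\frac14\mathbf 1_J$. Set $R(tg_J)=3t/4+t^2/2$ for $t\in[0,1]$, and $R=\infty$ otherwise. The inequality $\langle\mu_p,g_J\rangle>3/4$ forces $\mu_p(x_J)>2/3$, so it holds for at most one $J$. Hence
$$f_p=\sum_J(\langle\mu_p,g_J\rangle-3/4)_+\,g_J,$$
which has $L_1$-stability 1. The restrictions of these outputs to $\mathbb N$ include $\mathbf 1_J/16$ for every finite $J$.

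### 2.2 AdaBoost

AdaBoost [5] starts from the empirical distribution $p^1$ of $S$. In round $t$ it obtains $f_t=f_{p^t}$, with error $\epsilon_t$ and edge $\gamma_t=1-2\epsilon_t$, and sets
$$\alpha_t=\tfrac12\ln\frac{1-\epsilon_t}{\epsilon_t},\qquad p^{t+1}(x,y)\propto p^t(x,y)e^{-\alpha_tyf_t(x)}.$$
The *vote* is $V=\sum_{t\le T}\alpha_tf_t$, and the output is $H=\operatorname{clip}_{[-1,1]}(2V)$. This is the version analyzed in [11]. The cost of $H$ is $\varphi(yV(x))$, where $\varphi(u)=\operatorname{clip}_{[0,1]}(\frac12-u)$.

Let $\Lambda_t=\ln\cosh\alpha_t$ and $\Lambda=\sum_t\Lambda_t$, so that $e^{-\Lambda}=\prod_t2\sqrt{\epsilon_t(1-\epsilon_t)}$. Since $\Lambda_t=-\frac12\ln(1-\gamma_t^2)$ and $\alpha_t=\Lambda_t+\ln(1+\gamma_t)$,
$$\gamma_t^2\le2\Lambda_t,\qquad \gamma_t\le\alpha_t\le\Lambda_t+\gamma_t.\tag{1}$$
By convexity, the normalizer in round $t$ is at most $e^{-\Lambda_t}$. Hence
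$$\frac1m\sum_ie^{-y_iV(x_i)}\le e^{-\Lambda},\qquad\min_iy_iV(x_i)\ge\Lambda-\ln m.\tag{2}$$
If some $\epsilon_t$ is zero, we stop and set $V=f_t$ and $\Lambda=\infty$. In that case we use, in place of (1) and (2), the fact that every training margin $y_iV(x_i)$ equals 1.

### 2.3 Standard inequalities

The following facts can be found in [1].

McDiarmid's inequality says that a function of $m$ independent variables, each of which can change it by at most $c$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(mc^2))$. Hoeffding's inequality is the case of a sum.

For independent uniform signs $\varsigma_i$, write $\operatorname{Rad}(\mathcal G)=\mathbf E\sup_{g\in\mathcal G}|\frac1m\sum_i\varsigma_ig(x_i)|$. A class of $N$ functions bounded by $c$ has $\operatorname{Rad}\le c\sqrt{2\ln(2N)/m}$. Taking the convex hull leaves $\operatorname{Rad}$ unchanged. Composing with a 1-Lipschitz function that vanishes at 0 at most doubles it (the contraction inequality).

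## 3 Stability and compression

Fix an $R$-regularized learner $A$ with $L_1$-stability $\lambda$, and put $L=4\lambda$. In Section 3.1 we show that $A$ is the gradient of a smooth convex potential. In Section 3.2 we use the potential to describe its outputs.

### 3.1 The potential

Let $\mathbb B$ be the set of finitely supported $\mu:\mathcal X\to\mathbb R$ with $\|\mu\|_1\le1$, and let $\delta_x$ be the unit mass at $x$.

**Lemma 3.1** *For each $\mu\in\mathbb B$ there is a maximizer $F_\mu$ of $\langle\mu,f\rangle-R(f)$, such that $f_p=F_{\mu_p}$ and $\|F_\mu-F_\nu\|_\infty\le L\|\mu-\nu\|_1$. The maximizer is unique when $\|\mu\|_1<1$.*

**Proof:** Fix a point $x_0$. Let $p(\mu)$ give mass $\mu(x)_+$ to $(x,1)$ and $\mu(x)_-$ to $(x,-1)$, and split the remaining mass equally between $(x_0,1)$ and $(x_0,-1)$. Put $F_\mu=f_{p(\mu)}$. The Lipschitz bound follows from $\|p(\mu)-p(\nu)\|_1\le2\|\mu-\nu\|_1$.

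If $f$ is any maximizer at $\mu$, adding two optimality inequalities gives $\langle\nu-\mu,F_\nu-f\rangle\ge0$. When $\|\mu\|_1<1$, take $\nu=\mu\pm s\delta_x$ and let $s\to0$ to get $f=F_\mu$. When $\|\mu_p\|_1=1$, we have $p=p(\mu_p)$. So $f_p=F_{\mu_p}$ in both cases. ∎

In particular $F_0=0$. Also, there is exactly one $2R$-regularized learner, namely $p\mapsto F_{\mu_p/2}$. We call it $A'$.

Define
$$\Psi(\mu)=\langle\mu,F_\mu\rangle-R(F_\mu),\qquad\operatorname{gap}(\nu,\mu)=\Psi(\nu)-\Psi(\mu)-\langle\nu-\mu,F_\mu\rangle.$$
Optimality of $F_\nu$ gives $\operatorname{gap}\ge0$. Since $\operatorname{gap}(\nu,\mu)+\operatorname{gap}(\mu,\nu)=\langle\nu-\mu,F_\nu-F_\mu\rangle$, we have $\operatorname{gap}(\nu,\mu)\le L\|\nu-\mu\|_1^2$. Consequently, if $\mu$, $\nu$ and $\nu+s\delta_x$ lie in $\mathbb B$,
$$0\le\operatorname{gap}(\nu+s\delta_x,\mu)\le\operatorname{gap}(\nu,\mu)+s\,(F_\nu(x)-F_\mu(x))+Ls^2.\tag{3}$$

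**Lemma 3.2** *Draw $k$ examples independently from $p$, and let $\hat\mu=\frac1k\sum_iy_i\delta_{x_i}$. For $c\in[0,1]$ and $\mu\in\mathbb B$,*
$$\mathbf E\operatorname{gap}(c\hat\mu,\mu)\le\operatorname{gap}(c\mu_p,\mu)+4c^2L/k.$$

**Proof:** The points $\nu_j=\frac ck\big(\sum_{i\le j}y_i\delta_{x_i}+(k-j)\mu_p\big)$ form a martingale in $\mathbb B$, with increments of norm at most $2c/k$. Each step therefore raises $\mathbf E\Psi(\nu_j)$ by at most $4c^2L/k^2$. The linear part of the gap keeps its mean. ∎

### 3.2 Short descriptions

**Lemma 3.3** *For every $p$ and $k\ge1$, there are $k$ examples in the support of $p$ whose average $\hat\mu$ satisfies*
$$\|F_{(1-k^{-1/2})\hat\mu}-f_p\|_\infty\le6L/\sqrt k.$$

**Proof:** Let $s=k^{-1/2}$. By Lemma 3.2, some $\nu=(1-s)\hat\mu$ has $\operatorname{gap}(\nu,\mu_p)\le5Ls^2$. For every $x$, both $\nu+s\delta_x$ and $\nu-s\delta_x$ lie in $\mathbb B$. So (3) gives $|F_\nu(x)-f_p(x)|\le6Ls$. ∎

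The learner $A'$ evaluates $F$ only far from the boundary of $\mathbb B$. This leaves room to apply (3) many times.

**Lemma 3.4** *Let $U\subset\mathcal X$ be finite, $\gamma\in(0,1]$ and $\eta>0$. Consider the outputs of $A'$ that have edge at most $\gamma$ on inputs supported on $U\times\{\pm1\}$. Each has sup norm at most $2\sqrt{L\gamma}$. Moreover, there is a list of at most $(2|U|+1)^{38L\gamma/\eta^2}$ functions such that each of these outputs is within $\eta$, everywhere on $U$, of a function in the list.*

**Proof:** Let $\mu=\mu_p/2$ and $f=F_\mu$. Then $\operatorname{gap}(0,\mu)=R(f)\le\gamma/2$. The first claim follows from (3) with $\nu=0$ and $s=\pm\sqrt{\gamma/L}$.

If $\eta>1$, the list $\{0\}$ suffices. Otherwise let $r=\min\{\gamma/2,\eta/8\}$. We first choose $\nu$ with $\|\nu\|_1\le1/2$ and $\operatorname{gap}(\nu,\mu)\le r$. If $\eta\ge4\gamma$, take $\nu=0$. If $\eta<4\gamma$, Lemma 3.2 supplies $\nu=\hat\mu/2$ with $k=\lceil8L/\eta\rceil\le36L\gamma/\eta^2$.

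Let $s=\eta/(2L)\le1/8$. While some $x\in U$ has $|F_\nu(x)-f(x)|>\eta$, add $\pm s\delta_x$ to $\nu$, with the sign of $f(x)-F_\nu(x)$. By (3), the gap falls by at least $s\eta/2$. After $j$ steps we thus have $js\le2r/\eta\le1/4$, so the next step also stays in $\mathbb B$. The process ends within $4Lr/\eta^2\le2L\gamma/\eta^2$ steps.

The final $\nu$ is determined by the $k$ sampled examples, if any, and the sequence of signed steps. Counting these gives the list. ∎

## 4 Compression and generalization error

Section 4.1 turns the descriptions into margin bounds, and Section 4.2 applies these to AdaBoost. We assume $m\ge3$ and $0<\delta<1/2$.

### 4.1 Margin bounds

For finite $U\subset\mathcal X$, we define a class $\mathcal G(U)$ from the outputs $f$ on inputs supported on $U\times\{\pm1\}$.

- For $A$, it consists of the functions $f/L$.
- For $A'$, it consists of the functions $f/(2\sqrt{L\gamma})$, where $\gamma\in[1/m,1]$ is a power of two that is at least the edge of $f$.

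In either case $\mathcal G(U)$ grows with $U$, contains 0, and is bounded by 1. By Lemmas 3.3 and 3.4, for $|U|\le2m$ and $\eta\le1$, it has an $\eta$-cover of size $\exp(C\eta^{-2}\ln m)$ in the sup norm on $U$.

**Lemma 4.1** *Let $|U|\le2m$. On any $m$ points of $U$, $\operatorname{Rad}(\operatorname{conv}\mathcal G(U))\le C\sqrt{\ln^3m/m}$. For $\theta\in[1/m,1]$, the class $\operatorname{conv}\mathcal G(U)$ has a $\theta$-cover on $U$ of size $\exp(C\theta^{-2}\ln^5m)$.*

**Proof:** For $f\in\mathcal G(U)$, let $f^{(j)}$ be a nearest member of the $2^{-j}$-cover, with $f^{(0)}=0$. The increments $f^{(j)}-f^{(j-1)}$ are bounded on $U$ by $3\cdot2^{-j}$, and there are at most $\exp(C4^j\ln m)$ of them. Each level contributes at most $C\sqrt{\ln m/m}$ to $\operatorname{Rad}$. Summing over $j\le\lceil\log_2m\rceil$, with a remainder of at most $1/m$, proves the first claim.

For the second, let $J=\lceil\log_2(2/\theta)\rceil$, and write a member of the convex hull as the mean of a random $f\in\mathcal G(U)$. By Hoeffding's inequality, the mean of the $j$th increment is within $\theta/(2J)$, on all of $U$, of some average of $\lceil C4^{-j}J^2\theta^{-2}\ln m\rceil$ increments. The sum of these averages over $j\le J$ is a $\theta$-approximation. The logarithm of the number of possible sums is at most $CJ^3\theta^{-2}\ln^2m$. ∎

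**Lemma 4.2** *Fix $W\ge1$. Suppose that $G$ depends on $S\sim D^m$ and always lies in $W\operatorname{conv}\mathcal G(U_S)$, where $U_S$ is the set of training points. With probability at least $1-\delta$,*
$$|\mathbf E_D\varphi(yG)-\mathbf E_S\varphi(yG)|\le C\sqrt{\frac{W^2\ln^3m+\ln(1/\delta)}m},\tag{4}$$
$$\Pr\nolimits_D(yG<\tfrac12)\le8\Pr\nolimits_S(yG<1)+C\,\frac{W^2\ln^5m+\ln(1/\delta)}m.\tag{5}$$

**Proof:** We may assume $W\le m/4$. Draw a second sample $S'$, pair its examples with those of $S$, and let $U$ be the set of all their points. Conditional on the unordered pairs, $G$ lies in the fixed class $W\operatorname{conv}\mathcal G(U)$, and the pairs are split by independent fair coins.

Suppose the left side of (4) exceeds $u\ge2/\sqrt m$. By Chebyshev's inequality, the two empirical means then differ by more than $u/2$ with probability at least $1/2$ over $S'$. Given the pairs, the supremum of this difference over the fixed class has mean at most $CW\sqrt{\ln^3m/m}$, by contraction and Lemma 4.1. One coin changes it by at most $2/m$. McDiarmid's inequality gives (4).

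Now suppose $\Pr_D(yG<\frac12)>8\Pr_S(yG<1)+2u$, where $u\ge8/m$. With probability at least $1/2$, the sample $S'$ contains at least half the expected number of examples with $yG<\frac12$. Choose $G'$ within $1/4$ of $G$ from a fixed cover on $U$, and let $E=\{yG'<3/4\}$. Counting with multiplicity,
$$|E\cap S'|\ge4|E\cap S|+um.$$
For a fixed $E$, this requires that at least $um$ pairs have exactly one member in $E$, and that at least $4/5$ of those members go to $S'$. The probability of this is at most $e^{-um/6}$. A union bound over the cover of Lemma 4.1, with $\theta=1/(4W)$, gives (5). ∎

### 4.2 Application to AdaBoost

**Theorem 4.3** *Let $A$ be $R$-regularized with $L_1$-stability $\lambda\ge1$, and let $A'$ be the $2R$-regularized learner. Run AdaBoost for $T$ rounds on one of them. Put $d=\lambda^2T$ for $A$, put $d=\lambda\sqrt T$ for $A'$, and let*
$$\xi=\frac{d\ln^7m+\ln(1/\delta)}m.$$
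*For every $D$, with probability at least $1-\delta$,*
$$|\operatorname{Err}_D(H)-\operatorname{Err}_S(H)|\le C\sqrt\xi,\tag{6}$$
$$\operatorname{Err}_D(H)\le C(e^{-\Lambda}+\xi).\tag{7}$$

**Proof:** We may assume $T\le m^2$. Let $s=\max\{1,\Lambda/(1+\ln m)\}$ and $G=V/s$. For $A$, (1) shows that $V\in W_0\operatorname{conv}\mathcal G(U_S)$ with
$$W_0=L\sum_t\alpha_t\le L\big(\Lambda+\sqrt{2T\Lambda}\big).$$
For $A'$, round each edge up to a power of two in $[1/m,1]$. By (1), Hölder's inequality and $T\le m^2$, we can take
$$W_0=2\sqrt L\sum_t\alpha_t\sqrt{2\gamma_t+2/m}\le C\sqrt L\,\big(\Lambda+T^{1/4}\Lambda^{3/4}+T^{1/4}\Lambda^{1/2}\big).$$
In both cases $W_0/s\le W:=C\sqrt d\ln m$. On a run that stops with $\epsilon_t=0$, we instead take $s=1$, and again $G\in W\operatorname{conv}\mathcal G(U_S)$. So Lemma 4.2 applies.

If $s=1$, then (4) gives (6). Also $\Pr_S(yG<1)\le e^{1-\Lambda}$, so (5) gives (7).

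If $s>1$, then (2) shows that every training margin of $V$ is at least $\Lambda-\ln m\ge s$. Hence $\operatorname{Err}_S(H)=0$, and (5) gives $\operatorname{Err}_D(H)\le\Pr_D(yG<\frac12)\le\min\{1,C\xi\}$. Both claims follow. ∎

For $A'$, a quadratic penalty already shows that (7) is tight up to logarithmic factors. The distribution is the usual one in such lower bounds (see [8]), with one heavy point and many light ones.

**Proposition 4.4** *Let $\lambda\ge1$ and $T\ge64\ln m$. There are a distribution $D$ and a regularized learner $A$ with $L_1$-stability $\lambda$ such that, with probability at least $1/2$, AdaBoost on $A'$ has $e^{-\Lambda}\le m^{-2}$, $\operatorname{Err}_S(H)=0$, and*
$$\operatorname{Err}_D(H)\ge\frac14\min\Big\{1,\frac{\lambda\sqrt T}{8m\sqrt{\ln m}}\Big\}.$$

**Proof:** Let $n=\min\{m,\frac\lambda8\sqrt{T/\ln m}\}$. Spread mass $n/m$ uniformly over $2m$ light points, put the rest on one further point, and label everything $+1$. Let $R(f)=\sum_xf(x)^2/(4\lambda)$. Then $A$ returns $\operatorname{clip}_{[-1,1]}(2\lambda\mu_p)$, and $A'$ returns $\operatorname{clip}_{[-1,1]}(\lambda\mu_p)$.

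With probability at least $1/2$, the sample has at most $2n+1$ distinct points. By Cauchy–Schwarz, every edge is then at least
$$\sum_x\frac{\lambda p(x)^2}{1+\lambda p(x)}\ge\frac\lambda{2n+1+\lambda}\ge2\sqrt{\frac{\ln m}T}.$$
So $\Lambda\ge2\ln m$, and the training error is zero. At least half of the light points are unseen. On these $V=0$, and the cost is $1/2$. ∎

## 5 A regularized learner that AdaBoost overfits

We now show that (7) is also tight for $A$. The domain contains a sequence of blocks. A few opening rounds make all the blocks very light, and afterwards the weight returns to them one at a time. The heavy block carries a message about $S$ in its relative weights, and the learner copies this message, amplified, into the next block. By the last block the message is strong enough that a stable learner can tell the training points from the unseen ones.

Sections 5.1 and 5.2 provide the two ingredients. Section 5.3 defines the learner, Section 5.4 follows the run, and Section 5.5 proves the main theorem.

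### 5.1 Convex bumps

Let $\mathcal X$ be finite, let $\mathcal X^\circ\subset\mathcal X$, and write $\mu^\circ$ for the restriction of $\mu$ to $\mathcal X^\circ$. Vectors on $\mathcal X^\circ$ are extended by zero, and distances between them are Euclidean. Fix $\kappa,a>0$. For a compact convex set $\Gamma\subset\mathbb R^{\mathcal X^\circ}$, let
$$Q_\Gamma(\mu)=\kappa\max_{u\in\Gamma}\big(2\langle\mu^\circ,u\rangle-\|u\|_2^2\big)=\kappa\big(\|\mu^\circ\|_2^2-\operatorname{dist}(\mu^\circ,\Gamma)^2\big).$$
This function is convex. Its gradient is $2\kappa\Pi_\Gamma\mu^\circ$, where $\Pi_\Gamma$ is the nearest-point projection. Let $\Gamma_*$ be the closed ball of radius $a/(2\kappa)$ about 0.

A *bump* is a tuple $(\Gamma_j,d_j,\eta_j,v_j)$ with $\Gamma_j$ compact and convex, $d_j>0$, $0\le\eta_j\le\kappa d_j$, and $v_j:\mathcal X\to[-1,1]$. A finite family of bumps is *separated* if the open $d_j$-neighborhoods of the sets $\Gamma_j$ are disjoint and lie in $\Gamma_*$.

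**Lemma 5.1** *For a separated family there is a differentiable function $\Theta$ with the following properties on $\mathbb B$. It is convex, $0\le\Theta(\mu)\le\kappa\|\mu^\circ\|_2^2+\kappa\max_jd_j^2$, and $\nabla\Theta$ is $24\kappa$-Lipschitz from $\ell_1$ to $\ell_\infty$. Moreover,*
$$\nabla\Theta(\mu)=2\kappa\Pi_{\Gamma_*}\mu^\circ+\sum_j\sigma_j\big(2\kappa(\Pi_{\Gamma_j}\mu^\circ-\mu^\circ)+\eta_jv_j\big),\tag{8}$$
*where the activation $\sigma_j\in[0,1]$ is zero unless $\operatorname{dist}(\mu^\circ,\Gamma_j)<d_j$, and is one if*
$$\kappa\operatorname{dist}(\mu^\circ,\Gamma_j)^2+\eta_j(1-\langle\mu,v_j\rangle)\le\kappa d_j^2/2.\tag{9}$$
*In particular, $\|\nabla\Theta\|_\infty\le a+\max_j\eta_j$.*

**Proof:** Define
$$\beta_j=Q_{\Gamma_j}-Q_{\Gamma_*}+\kappa d_j^2-\eta_j(1-\langle\mu,v_j\rangle),\qquad\chi_j(t)=\int_0^t\operatorname{clip}_{[0,1]}\Big(\frac{2s}{\kappa d_j^2}\Big)ds.$$
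Put $\Theta=Q_{\Gamma_*}+\sum_j\chi_j(\beta_j)$ and $\sigma_j=\chi_j'(\beta_j)$.

On $\mathbb B$ we have $\langle\mu,v_j\rangle\le1$. If $\mu^\circ\notin\Gamma_*$, then $\operatorname{dist}(\mu^\circ,\Gamma_j)\ge\operatorname{dist}(\mu^\circ,\Gamma_*)+d_j$, so $\beta_j\le0$. If $\mu^\circ\in\Gamma_*$, then $\beta_j$ is $\kappa d_j^2$ minus the left side of (9). This proves (8) and the claims about $\sigma_j$, and shows that at most one $\beta_j$ is positive. The bounds on $\Theta$ follow from $0\le\chi_j(t)\le t_+$. Apart from the term $\sigma_j\eta_jv_j$, the gradient is $2\kappa$ times a point of $\Gamma_*$, which gives the bound on its norm.

The map $(x,y)\mapsto x+\chi_j(y-x)$ is convex and nondecreasing in each argument. Both $Q_{\Gamma_*}$ and $Q_{\Gamma_*}+\beta_j$ are convex, so $Q_{\Gamma_*}+\chi_j(\beta_j)$ is convex. On $\mathbb B$, $\Theta$ is the maximum of these functions, and is therefore convex.

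Finally, $\nabla\beta_j$ is $4\kappa$-Lipschitz, and $\|\nabla\beta_j\|_\infty\le3\kappa d_j$ where $\beta_j>0$. Along a segment of $\mathbb B$ traversed at unit $\ell_1$ speed, the derivative of $\nabla\Theta$ thus has sup norm at most
$$2\kappa+4\kappa+\frac2{\kappa d_j^2}(3\kappa d_j)^2=24\kappa$$
almost everywhere. ∎

**Note 5.2** The function $v_j$ is arbitrary wherever $\mu$ has negligible weight, so a bump can write anything on light points. The proof relies on $\langle\mu,v_j\rangle\le1$, which fails outside $\mathbb B$. This is why the construction does not contradict the stronger bound for $A'$.

### 5.2 Messages

For the rest of Section 5, let $\ell=\lceil10\ln m\rceil$, and assume
$$\lambda\ge\ell^{15},\qquad\ell^{30}\le T\le m^2.\tag{10}$$
All estimates are for $m$ above an absolute constant, and $o(1)$ is uniform in $\lambda$ and $T$. Put
$$n=\min\{\lambda^2T/\ell^{18},\,m/1000\},\qquad K=\ell,\qquad N=\ell^4,\qquad a=\ell^{-5},\qquad q=a/100,$$
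$$\kappa=\ell^8\sqrt{n/T},\qquad r_k=\ell^{-3}e^{k-K},\qquad d_k=\frac{r_k}{\sqrt n},\qquad\eta_k=\kappa d_k=\frac{\ell^8r_k}{\sqrt T}\qquad(1\le k\le K).$$
Then $n\ge\ell^{42}$, $1/m\le\kappa\le\lambda/\ell$, and $\eta_K=\ell^5/\sqrt T$.

The domain consists of *atoms* $e_0,\dots,e_N$ and *blocks* $X_1,\dots,X_K$ of $m^3$ points each. Let $\mathcal X^\circ$ be the union of the blocks. Every label is $+1$, so we identify distributions on training examples with vectors in $\mathbb B$.

The distribution $D$ spreads mass $n_k/m$ uniformly over $X_k$, where $n_K=n$ and $n_k=n/\ell^2$ for $k<K$. It gives mass $q$ to each of $e_1,\dots,e_N$, and the remaining mass, at least $0.99$, to $e_0$. Let $S_k$ be the set of training points in $X_k$.

Let $b=\lceil n/\ell^5\rceil$. Color the subsets of each block so that distinct sets with symmetric difference at most $b$ get different colors. Greedy coloring uses at most $(m^3+1)^b\le e^{\ell b}$ colors. A *message* $M$ is a list of $K$ colors, one per block. There are at most $\exp(2n/\ell^3)$ messages.

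We attach a function $c_M:\mathcal X^\circ\to\{0,1\}$ to each message. A set $U\subset X_k$ is *balanced* if $n_k/2\le|U|\le2n_k$ and, for all $M\ne M'$, each of the four values of $(c_M,c_{M'})$ occurs on at least $|U|/5$ points of $U$. A training set is *good* if it meets three conditions:

- no point of $\mathcal X^\circ$ is repeated;
- every $S_k$ is balanced;
- the count of each atom and each block is within a factor $1\pm1/\ell$ of its mean.

**Lemma 5.3** *The functions $c_M$ can be chosen so that $S$ is good with probability $1-o(1)$.*

**Proof:** Choose them uniformly at random. By Hoeffding's inequality and a union bound, for some choice every pair of messages takes each of its four values on at least a $0.24$ fraction of every block. Fix such a choice.

A repetition has probability at most $1/m$. All counts have mean at least $\ell^{40}$, so Chebyshev's inequality handles the third condition. Given counts that satisfy it, Hoeffding's inequality bounds the probability of a frequency below $1/5$ by $4K\exp(4n/\ell^3-0.0016\,n/\ell^2)=o(1)$. ∎

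Let $u(U,M,\rho)$ be the probability vector on $U$ proportional to $e^{\rho c_M}$. For $|\rho|\le1$, its entries lie between $1/(e|U|)$ and $e/|U|$. As $\rho$ varies, it moves along a line.

*Bumps of level $k\in\{1,\dots,K\}$.* There is one for each balanced $U\subset X_k$ and each message $M$ whose $k$th entry is the color of $U$. It has parameters $d_k,\eta_k$, and
$$\Gamma=\{u(U,M,\rho):200r_k\le\rho\le1\},\qquad v=\begin{cases}1-\ell^{-7}c_M\mathbf 1_{X_{k+1}}&k<K,\\ 1-2\cdot\mathbf 1_{X_K\setminus U}&k=K.\end{cases}$$

*Bumps of level 0.* There is one for each list of balanced sets $U_1,\dots,U_K$. If $M$ is their list of colors, it has
$$\Gamma=\{\mathbf 1_{U_1\cup\dots\cup U_K}/m\},\qquad d_0=\frac1{2m},\qquad\eta_0=\ell r_1,\qquad v=-c_M\mathbf 1_{X_1}.$$
Note that $\eta_0\le m^{-10}\le\kappa d_0^2/4$.

**Lemma 5.4** *The sets $\Gamma$ of distinct bumps of level $k\ge1$ are at distance at least $8d_k$. The bumps of positive level form a separated family, and so do the bumps of level 0.*

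**Proof:** Take $u$ and $u'$ from distinct level-$k$ bumps $(U,M)$ and $(U',M')$. If $|U\triangle U'|>b$, then $\|u-u'\|_2\ge\sqrt b/(2en)\ge8d_k$.

Otherwise the coloring forces $M\ne M'$. Each of the values $(0,0)$ and $(1,0)$ of $(c_M,c_{M'})$ occurs on at least $|U|/5-b\ge|U|/6$ points of $U\cap U'$. The vector $u'$ has the same entry on these two sets, while the entries of $u$ differ by at least $200r_k/(e|U|)$. Hence
$$\|u-u'\|_2\ge\sqrt{\frac{|U|}6}\cdot\frac{100r_k}{e|U|}\ge8d_k.$$

Vectors of different positive levels have disjoint supports and norm at least $1/\sqrt{2n}>2d_K$. Distinct vectors of level 0 are at least $1/m$ apart. All these vectors have norm at most $3\ell/\sqrt n$, while $\Gamma_*$ has radius at least $\ell^2/(2\sqrt n)$. ∎

Let $\Theta$ and $\Theta_0$ be the functions that Lemma 5.1 gives for the positive levels and for level 0, respectively.

### 5.3 The learner

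For $1\le s\le N$, define a cost vector $a_s$ as follows. It is 0 on $e_0,\dots,e_{s-1}$ and 1 on $e_s$. For $s<N$, it equals $a$ everywhere else. For $s=N$, it equals $1-k^2/(2K^2)$ on $X_k$.

Let $g$ equal $2K+1$ on the atoms and $2K+1-2k$ on $X_k$. Put
$$\gamma_*=\ell^2/\sqrt T,\qquad w=\ell^{-10},\qquad\theta_s=5q(0.6)^{s-1}+(N+1-s)w,$$
so that $0<\theta_{N+1}<\dots<\theta_1\le a/10$. With $\psi(t)=\int_0^t\operatorname{clip}_{[0,1]}(s)\,ds$, define
$$\Phi_0(\mu)=\Theta(\mu)+\gamma_*\psi(\langle\mu,g\rangle),$$
$$\Phi_s(\mu)=\langle\mu,1-2a_s\rangle-1+2\theta_s+\mathbf 1_{\{s=1\}}\Theta_0(\mu)\qquad(1\le s\le N).$$
Our potential is a maximum of these functions, smoothed as in Nesterov [13]:
$$\Psi(\mu)=\max_\pi\Big\{\sum_{s=0}^N\pi_s\Phi_s(\mu)-\frac w2\|\pi\|_2^2\Big\},$$
where $\pi$ ranges over probability vectors. The learner returns $f_p=\nabla\Psi(\mu_p)$.

The maximizing $\pi$ is the projection of $(\Phi_s/w)_s$ onto the simplex, and $\nabla\Psi=\sum_s\pi_s\nabla\Phi_s$. If $\Phi_s$ exceeds all the others by at least $w$, then $\nabla\Psi=\nabla\Phi_s$. We then say that $\Phi_s$ *leads*.

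**Lemma 5.5** *This learner is regularized by a convex penalty and has $L_1$-stability $\lambda$. All its outputs have true error at least $q$.*

**Proof:** On $\mathbb B$ we have $\|\nabla\Phi_0\|_\infty\le a+\eta_K+3K\gamma_*\le1/2$. The gradient of $\Theta_0$ vanishes on the atoms and is bounded by $2a$ elsewhere. So every $\nabla\Phi_s$ is a hypothesis, and hence so is $\nabla\Psi$. For $s\ge1$, $\nabla\Phi_s$ has cost 1 at $e_s$, while $\nabla\Phi_0$ has cost at least $1/4$ everywhere. This proves the last claim.

Projection is nonexpansive, so $\pi$ is $(N+1)/w$-Lipschitz from $\ell_1$ to $\ell_1$. The Lipschitz constant of $\nabla\Psi$ is therefore at most
$$24\kappa+9K^2\gamma_*+(N+1)/w\le2\lambda.$$
Since $\|\mu_p-\mu_{p'}\|_1\le\|p-p'\|_1$, this proves stability.

The function $\Psi$ is convex on $\mathbb B$. At $\mu=0$, the function $\Phi_0$ leads and has gradient zero, so 0 minimizes $\Psi$ on $\mathbb B$. Hence
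$$R(f)=\max_{\nu\in\mathbb B}\{\langle\nu,f\rangle-\Psi(\nu)\}+\Psi(0)$$
is a convex penalty. For every $f$ we have $\langle\mu,f\rangle-R(f)\le\Psi(\mu)-\Psi(0)$, and convexity gives equality at $f=\nabla\Psi(\mu)$. ∎

Since $\mathcal X$ is finite, the last claim implies that the learner is weak in the sense of [11, Definition 4.4].

### 5.4 Following the run

Fix a good $S$, and let $M$ list the colors of $S_1,\dots,S_K$. We call $(S_k,M)$ the *true bump* of level $k$. For the current weights $p$, let $P_0$ be the total weight of the atoms and $P_k$ the weight of $X_k$. We will maintain the invariant
$$p|_{X_k}=P_k\,u(S_k,M,\rho_k),\qquad|\rho_k|\le1\qquad(1\le k\le K).\tag{11}$$
It implies that both $\|p^\circ\|_\infty$ and $\|p^\circ\|_2^2$ are at most $6\ell^2/n$. Hence $p^\circ\in\Gamma_*$, and $\Phi_0(p),\Theta_0(p)\in[0,w]$. Apart from the term $\Theta_0$, we have $\Phi_s(p)=2(\theta_s-\langle p,a_s\rangle)$ for $s\ge1$.

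We call the first $N$ rounds *opening rounds* and the others *slow rounds*. Put $\Delta=\alpha_N/K^2$. At the start of a slow round, let $\tau$ be the sum of $\alpha_t$ over the earlier slow rounds, and define the *clock* $h=\gamma_*\tau/\Delta$.

**Lemma 5.6** *For a good training set, the following hold.*

*(i) Every opening round has $\alpha_t\le N/2$, and $\ell^2/4\le\Delta\le\ell^2/2$.*

*(ii) Every slow round has $f_t=\gamma_*g+\nabla\Theta(p^t)$ and $\gamma_*\le\alpha_t\le3\eta_K$.*

*(iii) Whenever $h\ge K$, the true bump of level $K$ has activation one.*

**Proof:** We treat the two kinds of rounds in turn.

*Opening rounds.* In round $s\le N$, call $e_s,\dots,e_N$ and the training points in the blocks *waiting*. We show by induction that (11) holds, that $p^s(e_{s-1})\ge0.4$, and that every waiting point satisfies
$$p^s(x)=(1+o(1))\,z_s\,p^1(x)\qquad\text{for a common }z_s\in[0.5^{s-1},0.55^{s-1}].$$
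These statements hold for $s=1$.

Let $p_*=p^s(e_s)=(1+o(1))z_sq$. The other waiting points have total weight at most $(1+o(1))p_*/(10a)$. So $\langle p^s,a_s\rangle$ lies in $[p_*,10p_*/9]$ if $s<N$, and in $[p_*,p_*/a]$ if $s=N$. In both cases it is at most $2q(0.6)^{s-1}$, which gives
$$\Phi_s\ge2\theta_{s+1}+2w.$$
For $r>s$ we have $\Phi_r\le2\theta_{s+1}$. For $1\le r<s$, the weight of $e_{s-1}$ gives $\langle p^s,a_r\rangle\ge0.4a$, so $\Phi_r<0$. Since $\Phi_0\le w$, the function $\Phi_s$ leads.

In round 1, the level-0 bump of $(S_1,\dots,S_K)$ satisfies (9). Hence $\nabla\Theta_0=2\kappa p^\circ-\eta_0c_M\mathbf 1_{X_1}$. This changes the costs on the blocks by $o(a)$, so still $\epsilon_1\in[p_*,10p_*/9]$, and $1\le\alpha_1\le\ell$. The update sets
$$\rho_1=\alpha_1\eta_0\in[\ell r_1,\ell^2r_1]\tag{12}$$
and leaves the other $\rho_k$ at zero. Later opening hypotheses are constant on each block, so they preserve (11) and (12).

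The update multiplies each weight by $1/\epsilon_s-1$ raised to the power of its cost, and then divides by a normalizer $Z$. Convexity gives $Z\le2$. Also $\ln(1/\epsilon_s)\le\ln(1/p_*)\le N$, so $\alpha_s\le N/2$.

For $s<N$, the unnormalized weight of $e_s$ becomes at least $0.89$. Thus $Z\ge1.88$ and $p^{s+1}(e_s)\ge0.4$. The other waiting points have multipliers in $[1,1+o(1)]$, because $aN=1/\ell$. These multipliers are identical except in round 1, so the $o(1)$ terms do not accumulate. This completes the induction.

The bounds on $\epsilon_N$ give $N/2\le2\alpha_N\le N$, which proves (i). In round $N$, the multiplier on $X_k$ is $e^{-\Delta k^2}$ times the multiplier on $e_N$. After that round, therefore,
$$p(e_{N-1})\ge0.2,\qquad p(e_N)\ge a/3,\qquad|\ln(P_k/P_0)+\Delta k^2|\le\ln m.\tag{13}$$

*Slow rounds.* Let $\sigma_{k,t}$ be the activation of the true bump of level $k$ in round $t$. Define the amounts written so far by
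$$\bar\rho_1=\alpha_1\eta_0,\qquad\bar\rho_{k+1}=\ell^{-7}\eta_k\sum_t\alpha_t\sigma_{k,t},$$
where the sum runs over completed slow rounds. For $1\le k<K$, let $I_k=[k-0.6,k+0.6]$ and $J_k=[k-0.3,k+0.3]$. Let $I_K=[K-0.6,\infty)$ and $J_K=[K-0.3,\infty)$.

We prove by induction that three statements hold at the start of each slow round.

- **(a)** The ratios among the atoms are unchanged since the opening rounds, (11) holds, and $|\rho_k-\bar\rho_k|\le r_k$.
- **(b)** For $0\le k\le K$, $P_k$ is proportional to $\exp(-\Delta(h-k)^2+\zeta_k)$, with $|\zeta_k|\le\ell$.
- **(c)** All earlier slow rounds satisfied (ii). In them only true bumps were active, with $\sigma_{k,t}=0$ for $h\notin I_k$ and $\sigma_{k,t}=1$ for $h\in J_k$.

They hold initially by (12) and (13). The inductive step has four parts.

*Step 1: the message has been written.* By (c), the clock has moved in steps of at most $3\eta_K\gamma_*/\Delta\le0.01$. For $k<K$, the rounds with $h\in I_k$ have total coefficient at most $1.3\Delta/\gamma_*$. Once the clock has passed $J_k$, the rounds with $h\in J_k$ have total coefficient at least $0.5\Delta/\gamma_*$.

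Now $\Delta/\gamma_*\in[\sqrt T/4,\sqrt T/2]$, $\ell^{-7}\eta_k=\ell r_k/\sqrt T$, and $r_{k+1}=er_k$. Together with (12), this gives
$$0\le\bar\rho_k\le\ell^2r_k\ \text{ always},\qquad\bar\rho_k\ge\ell r_k/24\ \text{ if }h\in I_k.\tag{14}$$
By (a), if $h\in I_k$, then $u_k:=u(S_k,M,\rho_k)$ belongs to the set $\Gamma$ of the true bump.

*Step 2: only true bumps are active.* Suppose a level-$k$ bump $(U',M')$ is active. Then $\|p^\circ-u'\|_2<d_k$ for some $u'$ in its set. Summing over $U'$ gives $1-P_k\le\sqrt{|U'|}\,d_k<1/2$.

If $h\notin I_k$, then (b) makes $P_{k-1}$ or $P_{k+1}$ at least $e^{0.2\Delta-2\ell}P_k>P_k$, which is impossible. So $h\in I_k$, and
$$\|u_k-u'\|_2\le(1-P_k)\|u_k\|_2+d_k\le\Big(\sqrt{e|U'|/|S_k|}+1\Big)d_k<8d_k.$$
By Step 1 and Lemma 5.4, the bump is the true one.

Conversely, suppose $h\in J_k$. Then (b) gives $1-P_k\le Ke^{2\ell-0.4\Delta}\le e^{-\ell^2/20}$. For the true bump, both $\operatorname{dist}(p^\circ,\Gamma)$ and $1-\langle p,v\rangle$ are at most $2(1-P_k)$. Since $d_k\ge e^{-2\ell}$, condition (9) holds.

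*Step 3: the hypothesis.* By (13) and (a), $\langle p,a_s\rangle\ge a/5$ for every $s\ge1$. So $\Phi_s\le-w$, and $\Phi_0$ leads. Since $\langle p,g\rangle\ge1$, the hypothesis is $\gamma_*g+\nabla\Theta(p)$.

Call the terms of (8) other than $\sigma_j\eta_jv_j$ the *quadratic part*. Its entries lie in $[0,12\kappa\ell^2/n]$. For true bumps, $v\in[0,1]$ on all training points. Thus $\gamma_*\le f_t\le2\eta_K$ on those points, and $\gamma_*\le\alpha_t\le3\eta_K$. With Step 2, this extends (c) through the current round. It follows that the upper bound in (14) still holds after the round, and that
$$\kappa\tau/n\le3\kappa\eta_KT/n=3\ell^{13}/\sqrt n\le3\ell^{-8}.\tag{15}$$

*Step 4: the update.* The hypothesis is constant on the atoms, and on $S_k$ it depends only on $c_M(x)$. So the atom ratios and the form of (11) persist. The term $\sigma\eta v$ changes $\rho_k$ by exactly the increment of $\bar\rho_k$. It remains to bound the effect of the quadratic part.

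By (a) and (14), $|\rho_k|\le2\ell^2r_k$. So the two values of $p$ on $S_k$ differ by at most $12\ell^4r_k/n$. An active bump of another level only shrinks their contribution, because its projection vanishes on $X_k$.

If the level-$k$ bump is active, then $\Pi_\Gamma p^\circ-p^\circ$ has norm less than $d_k$. It is constant on each of the two classes of $S_k$, and each class has at least $n/(5\ell^2)$ points. So its entries there have absolute value at most $\sqrt5\,\ell r_k/n$.

In every case the quadratic part changes $\rho_k$ by at most $C\alpha_t\kappa\ell^4r_k/n$. By (15), the total over all rounds so far is at most $C\ell^{-4}r_k\le r_k$. This proves (a), including $|\rho_k|\le2\ell^2r_k\le1$.

Finally, consider the logarithm of the weight of a point of $S_k$, relative to the atoms. The term $\gamma_*g$ has raised it by $2k\gamma_*\tau=2k\Delta h$. The terms $\sigma\eta v$ have changed it by at most $\bar\rho_k\le1$, and the quadratic parts by at most $12\kappa\ell^2\tau/n\le1$. With (13), this proves (b).

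The induction is complete, and (c) gives (ii) and (iii). ∎

### 5.5 Main theorem

**Theorem 5.7** *Let $m$ be sufficiently large, let $\ell=\lceil10\ln m\rceil$, and suppose $\lambda\ge\ell^{15}$ and $\ell^{30}\le T\le m^2$. There are a noiseless distribution $D$ on a finite domain and a learner, both depending on $m,\lambda,T$, with the following properties.*

*The learner has $L_1$-stability $\lambda$, is regularized by a convex penalty, and is weak with respect to $D$. With probability $1-o(1)$, $T$ rounds of AdaBoost give $e^{-\Lambda}\le m^{-2}$, $\operatorname{Err}_S(H)=0$, and*
$$\operatorname{Err}_D(H)\ge\frac12\min\Big\{\frac{\lambda^2T}{\ell^{18}m},\frac1{1000}\Big\}.$$

**Proof:** Lemma 5.5 gives the properties of the learner. By Lemma 5.3, we may assume that $S$ is good.

By Lemma 5.6, the clock reaches $K$ within $K\Delta/\gamma_*^2+1\le T/(2\ell)+1$ slow rounds. So at least $T/2$ rounds have $h\ge K$. In each of them the true bump of level $K$ has activation one. By (8), $f_t\ge\eta_K$ on every training point, while
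$$f_t(x)=\gamma_*-\eta_K\le-\eta_K/2\qquad\text{for }x\in X_K\setminus S_K.$$
In particular $\alpha_t\ge\gamma_t\ge\eta_K$ in these rounds. By (1), $\Lambda\ge T\eta_K^2/4=\ell^{10}/4$. By (2), the training error is zero.

Now fix $x\in X_K\setminus S_K$. The opening rounds contribute at most $N^2=\ell^8$ to $V(x)$. The slow rounds with $h<K$ have total coefficient at most $(K+1)\Delta/\gamma_*\le\ell\sqrt T$. In them $f_t(x)\le2\eta_K$, so they contribute at most $2\ell^6$. Therefore
$$V(x)\le\ell^8+2\ell^6-\ell^{10}/4<-1/2.$$
So $H$ has cost 1 on all of $X_K\setminus S_K$, a set of probability at least $n/(2m)$. ∎

Combining the upper and lower bounds gives the number of rounds.

**Corollary 5.8** *Let $m\to\infty$ with $\ell^{15}\le\lambda\le\sqrt m$. Consider regularized learners $A$ with $L_1$-stability $\lambda$, and their doubled versions $A'$.*

1. *If $T=o(m/(\lambda^2\ln^7m))$, the generalization error of AdaBoost on $A$ tends to zero in probability, uniformly in $A$ and $D$. At $T=\lceil\ell^{30}m/\lambda^2\rceil$, it can be at least $1/2000$ with probability $1-o(1)$.*
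2. *If $T=o(m^2/(\lambda^2\ln^{14}m))$, the generalization error of AdaBoost on $A'$ tends to zero in the same sense. At $T=\lceil64m^2\ln m/\lambda^2\rceil$, it can be at least $1/4$ with probability at least $1/2$.*

**Proof:** Apply Theorem 4.3, Theorem 5.7 and Proposition 4.4. ∎

## 6 Conclusions

Boosting can undo regularization, but at a polynomial rate. For a stable regularized learner, $\lambda^2$ plays the part of the VC dimension. Our example satisfies both hypotheses of Kutin and Niyogi, with weakness at least an inverse power of $\log m$. It therefore limits any improvement of their theorem, even one restricted to regularized learners. Doubling the penalty reduces the complexity term from $\lambda^2T$ to $\lambda\sqrt T$, although it may also slow the decrease of the training error.

Several questions remain. Theorem 5.7 needs $\lambda$ to be at least a power of $\log m$, and we do not know the limit for $A$ when $\lambda$ is constant. Our examples match (7) and the number of safe rounds, but they do not show that the square root in (6) is necessary. Finally, our upper bounds do not pass through the stability of AdaBoost itself, so they leave its stability constant undetermined.
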